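# The computational cost of an $\ell_1$-oracle inequality in finite mixture Gaussian regression models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much computation is needed to obtain an $\ell_1$-oracle inequality for a mixture of $K\ge2$ Gaussian regressions, when the Gram matrix is arbitrary and the model may be misspecified. The covariates and the component means are bounded, the variances are bounded above and below, and the responses have exponential moments of large enough order. For a common unknown variance and proportions at least $a_\pi\ge0$, we construct a conditional density estimator, not itself a mixture, which satisfies a Kullback–Leibler oracle inequality with leading constant $1+\gamma$, provided that $\max(\gamma,a_\pi)>0$. The remainder is $\sqrt{\ln(2p+1)/n}$ times a polynomial in the $\ell_1$-norm of the coefficients. The running time is $O((np)^D)$, with $D$ of order $K+\ell/\ln\ell$ and $\ell=\max\{e,-\ln\max(\gamma,a_\pi)\}$. If sparse parities with noise are hard to detect, no estimator has an exponent of smaller order. Under this hypothesis, polynomial time allows leading constant one, or arbitrarily small proportions, but not both. For unequal variances and $a_\pi>0$, we obtain leading constant one in polynomial time, with an unspecified exponent.

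**Mathematics Subject Classification.** 62G08, 62H30, 68Q32.

**Keywords and phrases.** Finite mixture of Gaussian regressions, $\ell_1$-oracle inequalities, moment relaxation, improper estimation, computational lower bounds.

## 1. Introduction

Regression problems in which the number $p$ of covariates exceeds the sample size $n$ are commonly treated by the Lasso [26]. In linear regression this estimator has two virtues. It solves a convex program, and it satisfies an $\ell_1$-oracle inequality with a remainder of order $\sqrt{\ln p/n}$, whatever the correlations between the covariates [18]. One can therefore compute a good predictor without checking any eigenvalue condition.

When the sample comes from several subpopulations, the linear model is replaced by the mixture
$$
s_\psi(y|x)=\sum_{k=1}^K\pi_k\,\varphi_{\sigma_k}(y-\mu_k^Tx),\tag{1.1}
$$
where $\varphi_\sigma$ is the density of $\mathcal N(0,\sigma^2)$. Städler *et al.* [24] analysed $\ell_1$-penalized maximum likelihood in this model, and obtained fast rates under eigenvalue and margin conditions. Meynet [20] gave an inequality requiring neither. For bounded parameters, it has the form
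$$
\mathbb E\,\mathrm{KL}_n(s_0,\widehat s)\le(1+\gamma)\inf_\psi\big\{\mathrm{KL}_n(s_0,s_\psi)+\lambda|\psi|_1\big\}+O(\lambda),\qquad|\psi|_1=\sum_k\|\mu_k\|_1,\tag{1.2}
$$
with $\gamma>0$ and $\lambda$ of order $(\ln n)^2\sqrt{\ln(2p+1)/n}$. It was extended to multivariate responses in [12] and to mixtures of experts in [21]. These results concern a global minimizer of a non-convex criterion, and fitting even two noiseless regressions is NP-hard [31]. So they preserve the second virtue of the Lasso and lose the first.

Efficient methods have mostly been studied under the kind of assumptions that (1.2) was meant to avoid. The spectral and convex methods of [8, 9] need non-degenerate or random designs. The analyses of the EM algorithm in [2] and, for misspecified models, in [14] need Gaussian covariates and a good starting point. Cao *et al.* [7] learn a well-specified mixture with common variance in time polynomial in $p$ and $K$, for standard Gaussian covariates. For arbitrary designs, one can approximate the model by polynomials as in [16, 23]. However, uniform accuracy $n^{-1/2}$ calls for a degree of order $\ln n/\ln\ln n$, and this degree becomes the exponent of $p$ in the running time. On the negative side, the lower bounds of [1, 6] concern the number of observations needed by efficient methods for two sparse components.

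In this paper, we determine the cost of an oracle inequality with leading constant $1+\gamma$ and a remainder of order $\sqrt{\ln p/n}$ on every $\ell_1$-ball. Assume that the means are bounded, that the components share an unknown variance in a given compact range, and that the proportions are at least $a_\pi$. For responses with light tails, we obtain such an inequality in time $O((np)^D)$, where
$$
D\asymp K+\frac{\ell}{\ln\ell},\qquad\ell=\max\Big\{e,\ \ln\frac1{\max(\gamma,a_\pi)}\Big\}.\tag{1.3}
$$
We also prove that this order is optimal under a standard hypothesis on noisy parities. In particular, the lower bound on the proportions, a technical condition in [20], decides whether leading constant one can be reached in polynomial time. For the model of [20], with unequal variances and $a_\pi>0$, we reach leading constant one in polynomial time but do not determine the best exponent.

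Our estimator runs exponential weights over an $\ell_1$-ball of polynomials in the covariates. It is improper, in the sense that it need not be of the form (1.1). The degree can be kept independent of $n$ because the approximation error only has to be small compared with the current uncertainty about the mixture. The strict concavity of the logarithm then pays for it. For the lower bound in $K$, we hide a parity in the phase of a regular polygon, whose vertices give the component means.

Section 2 describes the framework, and Section 3 states and discusses the two theorems. Section 4 derives them from two propositions, which are proved there. The lemmas are proved in Section 5.

## 2. Notations and framework

### 2.1. The models

The design points $x_1,\dots,x_n\in[-1,1]^p$ are fixed and otherwise arbitrary. The responses $Y_1,\dots,Y_n$ are independent, and $Y_i$ has an unknown density $s_0(\cdot|x_i)$. We compare estimators with the mixtures (1.1), but $s_0$ need not be one of them.

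### 2.2. Boundedness assumptions

Fix $K\ge2$, $A_\mu>0$, $0<a_\sigma\le A_\sigma$ and $0\le a_\pi\le1/K$. Let $S^+$ be the set of densities (1.1) such that
$$
\max_{i\le n}|\mu_k^Tx_i|\le A_\mu,\qquad a_\sigma\le\sigma_k\le A_\sigma,\qquad\pi_k\ge a_\pi\qquad(1\le k\le K).
$$
This is the model of [20], except that the means are only bounded from above, and only at the design points. Let $S\subset S^+$ be the submodel in which $\sigma_1=\dots=\sigma_K$. A pair $(\sigma,\pi)$ is *admissible* if it satisfies the constraints of the model under consideration.

The letters $C$ and $c$ denote positive constants depending only on $(A_\mu,a_\sigma,A_\sigma)$. The letter $\kappa$ denotes constants which may also depend on $K$, $a_\pi$ and $\gamma$. Their values may change from line to line. None depends on $n$, $p$, the design or $s_0$.

### 2.3. Estimators, loss and running time

For a density $s$ and a function $u\ge0$ with $\int u\le1$, put $\mathrm{KL}(s,u)=\int s\ln(s/u)\ge0$. An estimator $\widehat s$ provides a density $\widehat s_i$ at each design point, and its loss is
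$$
\mathrm{KL}_n(s_0,\widehat s)=\frac1n\sum_{i=1}^n\mathrm{KL}\big(s_0(\cdot|x_i),\widehat s_i\big).
$$
If some design points coincide, the corresponding $\widehat s_i$ can be averaged without increasing the loss.

We count arithmetic operations and comparisons on real numbers, evaluations of elementary functions, and uniform or Gaussian draws. The *running time* of an estimator is the expected number of operations needed to process the data and to draw a point from any prescribed $\widehat s_i$.

### 2.4. The hardness hypothesis

For $I\subset\{1,\dots,N\}$ and $\omega\in\{-1,1\}^N$, put $\chi_I(\omega)=\prod_{j\in I}\omega_j$. Consider independent pairs $(\omega,\eta)$, where $\omega$ is uniform and $\eta$ is a sign. In the *null case*, $\eta$ is uniform and independent of $\omega$. In the *planted case*, a set $I$ of size $k$ is drawn uniformly once and for all, and $\eta=\chi_I(\omega)$ with probability $3/4$ given $\omega$.

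**Hypothesis (P).** *There is $c_0>0$ such that, for every large enough fixed $k$, no algorithm with running time $O(N^{c_0k})$ distinguishes the two cases with an advantage bounded away from zero as $N\to\infty$.*

The corresponding statement for statistical query algorithms is a theorem [4], and the known algorithms, such as that of [27], take time $N^{\Omega(k)}$. We use (P) only for the lower bound.

## 3. The optimal exponent of the running time

### 3.1. An oracle inequality in polynomial time

Recall that $\ell$ is defined in (1.3).

**Theorem 3.1.** *Let $\gamma\ge0$.*

*(i) Assume that $\max(\gamma,a_\pi)>0$. There are an integer*
$$
D\le C\Big(K+\frac{\ell}{\ln\ell}\Big),\tag{3.1}
$$
*a constant $\kappa$, and an estimator $\widehat s$ with running time at most $\kappa(np)^D$, such that for every design and every $s_0$,*
$$
\mathbb E\,\mathrm{KL}_n(s_0,\widehat s)\le\inf_{s_\psi\in S}\Big\{(1+\gamma)\,\mathrm{KL}_n(s_0,s_\psi)+\kappa\,\Gamma\,(1+|\psi|_1)^D\sqrt{\frac{\ln(2p+1)}n}\Big\},\tag{3.2}
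$$
*where $\Gamma^2=n^{-1}\sum_i\mathbb E\,e^{\kappa|Y_i|}$.*

*(ii) Assume that $a_\pi>0$. The same conclusion holds with $\gamma=0$ and with $S^+$ in place of $S$, except that (3.1) is replaced by a bound depending only on $(K,A_\mu,a_\sigma,A_\sigma,a_\pi)$.*

The estimator needs to know neither $\Gamma$ nor a bound on $|\psi|_1$. No separation between the components and no initialization are required.

### 3.2. A matching lower bound

Call $s_0$ *dominated* if $s_0(\cdot|x_i)\le2\sum_k\pi_k\varphi_\sigma(\cdot-t_k)$ for all $i$, for some admissible $(\sigma,\pi)$ and some $t\in[-A_\mu,A_\mu]^K$. The quantity $\Gamma$ is uniformly bounded over dominated densities.

**Theorem 3.2.** *Assume Hypothesis (P). Let $\gamma\ge0$, and let $F:[0,\infty)\to[0,\infty)$ be any nondecreasing function. Suppose that an estimator has running time $O((np)^{D'})$, with $D'\ge1$, and satisfies*
$$
\mathbb E\,\mathrm{KL}_n(s_0,\widehat s)\le\inf_{s_\psi\in S}\Big\{(1+\gamma)\,\mathrm{KL}_n(s_0,s_\psi)+F(|\psi|_1)\sqrt{\frac{\ln(2p+1)}n}\Big\}\tag{3.3}
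$$
*for all $n$ and $p$, all designs and all dominated $s_0$. Then $\max(\gamma,a_\pi)>0$ and*
$$
D'\ge c_1\Big(K+\frac\ell{\ln\ell}\Big),
$$
*where $c_1>0$ depends only on $c_0$ and $A_\mu/a_\sigma$. The bound $D'\ge c_1K$ holds even if (3.3) is only required for dominated $s_0$ belonging to $S$.*

**Remark 3.3.** Compared with (1.2), inequality (3.2) has no factor $(\ln n)^2$. Its dependence on $n$ and $p$ is that of the minimax rate over an $\ell_1$-ball in high-dimensional linear regression [22]. On the other hand, $|\psi|_1$ appears to the power $D$, and $\kappa$ grows quickly with $K$ and $\ell$. We claim no optimality in these respects, and we do not propose the estimator as a practical substitute for EM.

Under (P), the two theorems distinguish three regimes for the model $S$.

For a fixed leading constant larger than one, the best exponent is of order $K$, however small the proportions are. Enlarging the leading constant does not help, since $c_1$ does not depend on $\gamma$. This contrasts with the time polynomial in $K$ obtained in [7] for well-specified models with Gaussian design.

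For leading constant one and $a_\pi>0$, polynomial time is still possible. Small proportions then add a term of order $\ln(1/a_\pi)/\ln\ln(1/a_\pi)$ to the exponent.

For $a_\pi=0$, leading constant $1+\gamma$ adds a term of order $\ln(1/\gamma)/\ln\ln(1/\gamma)$, and leading constant one is impossible in polynomial time, already for $K=2$.

The lower bounds in the last two regimes use misspecified densities. Since $S\subset S^+$, all the lower bounds also apply to unequal variances.

## 4. Proofs of Theorems 3.1 and 3.2

### 4.1. Statement of the main propositions

For the upper bound we may assume $\gamma\le1$. Fix an admissible pair $(\sigma,\pi)$ and put $T=[-A_\mu,A_\mu]^K$. For $t\in T$, define
$$
f_t(y)=\sum_k\pi_k\varphi_{\sigma_k}(y-t_k),\qquad f=f_0,\qquad L_t=\frac{f_t}f,\qquad B(y)=\exp\frac{A_\mu|y|+A_\mu^2/2}{a_\sigma^2}.
$$
Then $1/B\le L_t\le B$.

The first proposition turns any probability $\nu$ on the vector of means into a prediction $u$. The excess loss of $u$ is controlled by a polynomial of bounded degree whose $\nu$-mean is nonpositive.

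**Proposition 4.1.** *In each case of Theorem 3.1, there are $D\ge8K$, bounded as stated there, and a function $\Lambda(y)=\kappa e^{\kappa|y|}$ with the following property. For every admissible $(\sigma,\pi)$ and every finitely supported probability $\nu$ on $T$, there are a function $u$ with $\int u\le1$ and polynomials $g_y$ on $\mathbb R^K$, $y\in\mathbb R$, of degree at most $D$, such that:*

*(a) $f/(2B)\le u\le\Lambda f$, and the coefficients of $g_y$ are at most $\Lambda(y)$ in absolute value;*

*(b) $\int g_y\,d\nu\le0$ for every $y$;*

*(c) for every $t\in T$ and every density $s$ with $\int\Lambda s<\infty$,*
$$
\mathrm{KL}(s,u)\le(1+\gamma)\Big(\mathrm{KL}(s,f_t)+\int g_y(t)\,s(y)\,dy\Big).
$$

*Given $y$, the value $u(y)$ and the coefficients of $g_y$ can be computed in $\kappa|\operatorname{supp}\nu|^2$ operations.*

The second proposition is the reduction. Let $f_+$ and $f_-$ be positive densities which can be evaluated and sampled in constant time. Assume that $f_\circ=(f_++f_-)/2$ equals $f_t$ for some $t\in T$ and some admissible $(\sigma,\pi)$ with common variance. Put $\xi=(f_+-f_-)/(f_++f_-)$ and
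$$
s_I(y|\omega)=f_\circ(y)\big(1+\tfrac12\chi_I(\omega)\xi(y)\big).\tag{4.1}
$$
For an integer $d_0\ge1$, let $x(\omega)=(\chi_{I'}(\omega))_{|I'|\le d_0}$.

**Proposition 4.2.** *Assume the hypotheses of Theorem 3.2, and let $k$ be large enough for (P) to apply. Suppose that for all $N$ and all $|I|=k$ there is a parameter $\psi_I$ which satisfies the constraints of $S$ at every $x(\omega)$, has norm $|\psi_I|_1$ bounded independently of $N$ and $I$, and satisfies*
$$
(1+\gamma)\,\mathbb E_\omega\mathrm{KL}\big(s_I(\cdot|\omega),s_{\psi_I}(\cdot|x(\omega))\big)\le\mathbb E_\omega\mathrm{KL}\big(s_I(\cdot|\omega),f_\circ\big)-G,\tag{4.2}
$$
*where $G>0$ is independent of $N$ and $I$. Then $D'\ge c_0k/d_0$.*

### 4.2. Proofs

The proofs use several earlier ideas. Lifting a mixture of regressions to tensor powers of the covariates goes back to [8], and moment relaxations to [17]. Choosing a forecast that neutralizes a test is the principle of defensive forecasting [28]. The benefit of improper prediction under logarithmic loss is known from [13]. Interpolation at the atoms of a mixing distribution is used in [29] to compare moments. The second construction in Section 4.2.4 adapts the reduction of [15] from parities to ReLU regression.

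#### 4.2.1. Proof of Proposition 4.1

Let $M_j(t)=\int y^jf_t(y)\,dy$, a polynomial of degree at most $j$ in $t$. Given $t^0\in T$ and an integer $J$, put
$$
q(z)=\prod_{k=1}^K(z-t_k^0),\qquad Q(t)=\sum_{j=1}^J\big(M_j(t)-M_j(t^0)\big)^2.
$$
Put also $w_k(y)=\pi_k\varphi_{\sigma_k}(y)/f(y)$. These weights sum to one, and $w_k=\pi_k$ when the variance is common. We need two lemmas.

**Lemma 4.3.** *(i) If the variance is common and $J=2K$, then for all $t,t^0\in T$,*
$$
\sum_k\pi_kq(t_k)^4\le(CK)^K\sqrt{Q(t)},\qquad a_\pi\sum_k\pi_kq(t_k)^4\le(CK)^{2K}Q(t).
$$
*(ii) If $a_\pi>0$, there are $J$, an even integer $r$ and a constant $\kappa$ such that $\max_kq(t_k)^r\le\kappa Q(t)$ for all $t,t^0\in T$ and all $(\sigma,\pi)$ admissible in $S^+$.*

**Lemma 4.4.** *Let $r$ be even, $d\ge rK$ and $t^0\in T$. There is a function $P_t(y)$, polynomial in $t$ of degree less than $d$, such that*
$$
\int y^jP_t(y)f(y)\,dy=M_j(t)\qquad(0\le j<d),\tag{4.3}
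$$
$$
|L_t(y)-P_t(y)|\le\rho(y)\sum_kw_k(y)\,q(t_k)^r\qquad(t\in T).\tag{4.4}
$$
*Here $\rho(y)=(C/d)^{d/2}e^{C\sqrt d|y|}$, and*
$$
\int B(\rho+\rho^2)f\le(C_1/d)^{d/2},\tag{4.5}
$$
*where $C_1$ depends only on $(A_\mu,a_\sigma,A_\sigma)$. For fixed $d$, the coefficients of $t\mapsto P_t(y)$ are at most $\kappa e^{\kappa|y|}$ and can be computed in a bounded number of operations.*

Take $r=4$ and $J=2K$ in case (i) of the theorem. In case (ii), take $r$ and $J$ from Lemma 4.3(ii). The integer $d\ge\max(rK,4K,J+1)$ will be chosen in Step 2. A bar denotes the mean over $t\sim\nu$.

Choose $t^0$ in the support of $\nu$ so as to minimize $\overline Q$. Comparing with a point $t^0$ drawn from $\nu$ gives
$$
\overline Q\le2\sum_{j\le J}\operatorname{Var}_\nu M_j.
$$
Let $P_t$ be given by Lemma 4.4, and put
$$
R_t=L_t-P_t,\qquad v(y)=\operatorname{Var}_\nu P_t(y),\qquad V=\int\frac vB\,f.
$$
By (4.3) and the Cauchy–Schwarz inequality, $\operatorname{Var}_\nu M_j\le V\int y^{2j}Bf\le(Cj)^jV$. Hence, for a constant $C_2$ of the same kind as $C_1$,
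$$
\overline Q\le(C_2J)^JV.\tag{4.6}
$$

*Step 1: the approximation error.* Put $b=HB(\rho+\rho^2)$ and $\delta=\gamma/(1+\gamma)$. We choose the constant $H$, independent of $d$, so that one of the following holds for all $t\in T$ and all $y$:
$$
|R_t|+2BR_t^2\le b\,Q(t),\tag{4.7}
$$
$$
\delta>0\quad\text{and}\quad3BR_t^2\le\delta\,b\,Q(t).\tag{4.8}
$$
In case (i), (4.4) and Lemma 4.3(i) give $R_t^2\le(CK)^{2K}\rho^2Q$ and $a_\pi|R_t|\le(CK)^{2K}\rho\,Q$. We take $H=6(CK)^{2K}/\max(\gamma,a_\pi)$. Then (4.7) holds if $a_\pi\ge\gamma$. Otherwise (4.8) holds, because $\delta\ge\gamma/2$. In case (ii), Lemma 4.3(ii) and the bound $|q(t_k)|\le(2A_\mu)^K$ give (4.7) for a large enough $H$.

*Step 2: the degree.* Put $\beta=H(C_1/d)^{d/2}$, so that $\int bf\le\beta$ by (4.5). We choose $d$ such that
$$
16\,\beta\,(C_2J)^J\le1,\tag{4.9}
$$
and set $D=2d$. This is possible because $\beta\to0$ as $d\to\infty$.

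In case (i), it suffices that $(d/C_1)^{d/4}\ge(CK)^{4K}$ and $(d/C_1)^{d/4}\ge e^\ell$. The first condition holds once $d$ exceeds a constant multiple of $K$. The second holds once $d$ exceeds a constant multiple of $\ell/\ln\ell$, since $\ln(\ell/\ln\ell)\ge\frac12\ln\ell$. This gives (3.1).

*Step 3: the prediction.* Put
$$
U_0=\overline P-\frac v{8B}+b\,\overline Q.
$$
Since $1/B\le L_t\le B$, we have
$$
|\overline R|\le\frac{\overline L}4+B\,\overline{R^2},\qquad v\le2\operatorname{Var}_\nu L+2\,\overline{R^2}\le2B\overline L+2\,\overline{R^2}.
$$
Both (4.7) and (4.8) imply $2B\,\overline{R^2}\le b\,\overline Q$. Therefore
$$
U_0\ge\frac{\overline L}2-2B\,\overline{R^2}+b\,\overline Q\ge\frac1{2B}.
$$
Next, (4.6) and (4.9) give $V\ge16\beta\overline Q$. Using (4.3) with $j=0$, we obtain
$$
c\le\int U_0f\le1-\frac V8+\beta\overline Q\le1-\beta\overline Q.
$$
We may thus define $U=U_0/(1-\beta\overline Q)$ and $u=Uf$. Then $\int u\le1$ and $1/(2B)\le U\le\kappa e^{\kappa|y|}$.

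*Step 4: the polynomial.* Put $U'=\min(U,B)$ and, omitting the argument $y$ on the right,
$$
g_y(t)=\frac1U\Big[P_t-U-\frac{(P_t-U')^2}{8B}+b\,Q(t)\Big]+\beta Q(t).
$$
Its degree is at most $D$. Property (a) and the computational claim follow from Lemma 4.4 and Step 3. Since the $\nu$-mean of $(P_t-U')^2$ is at least $v$,
$$
\overline{g_y}\le\frac{U_0-U}U+\beta\overline Q=0,
$$
which is (b).

*Step 5: proof of (c).* The inequality $\ln z\le2(\sqrt z-1)$ gives
$$
\ln\frac{L_t}U\le\frac{L_t-U-(\sqrt{L_t}-\sqrt U)^2}U.
$$
Since $L_t\le B$,
$$
(\sqrt{L_t}-\sqrt U)^2\ge(\sqrt{L_t}-\sqrt{U'})^2\ge\frac{(L_t-U')^2}{4B}\ge\frac{(P_t-U')^2}{8B}-\frac{R_t^2}4.
$$
Consequently
$$
\ln\frac{f_t}u\le g_y(t)+\frac{R_t+R_t^2/4-bQ(t)}U-\beta Q(t).\tag{4.10}
$$
Under (4.7), the right-hand side is at most $g_y(t)$. Integrating against $s$ gives (c) with factor $1$, hence also with factor $1+\gamma$, because $\mathrm{KL}(s,u)\ge0$.

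Now assume (4.8). We may suppose that $\mathrm{KL}(s,f_t)<\infty$, and then $\mathrm{KL}(s,u)<\infty$ by (a). Put $X=R_t/(\delta U)$. Since $1/U\le2B$, we have
$$
bQ(t)\ge\frac{R_t^2}4+\frac{R_t^2}{\delta U}.
$$
So the middle term of (4.10) is at most $\delta(X-X^2)$, and $\delta\int X^2u\le\beta Q(t)$. Moreover $\int Xu=\delta^{-1}\int R_tf=0$ by (4.3).

For every real $x$ we have $x-x^2\le\ln(1+x+x^2)$. Indeed $e^x\le1+x+x^2$ for $x\le1$, and $x-x^2<0$ for $x>1$. By Jensen's inequality,
$$
\int(X-X^2)s\le\mathrm{KL}(s,u)+\ln\int(1+X+X^2)u\le\mathrm{KL}(s,u)+\int X^2u.
$$
Integrating (4.10) against $s$ therefore yields
$$
\mathrm{KL}(s,u)-\mathrm{KL}(s,f_t)\le\int g_y(t)s(y)\,dy+\delta\,\mathrm{KL}(s,u).
$$
As $(1-\delta)^{-1}=1+\gamma$, this is (c). $\square$

#### 4.2.2. Proof of Theorem 3.1

The estimator reads the observations in order, and $\widehat s_i$ uses only the responses $Y_1,\dots,Y_{i-1}$. Such a passage from sequential prediction to Kullback–Leibler risk is classical [30]. We use the following form of the AdaHedge bound [11].

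**Lemma 4.5.** *Let $a_1,\dots,a_n\in\mathbb R^P$ be revealed one at a time. One can compute $W_i$ from $a_1,\dots,a_{i-1}$, with $O(P)$ operations per step, so that $\|W_i\|_1\le1$ and*
$$
\sup_{\|W\|_1\le1}\sum_{i=1}^n\langle a_i,W-W_i\rangle\le2\Big(1+\big(4+\ln(2P)\big)\sum_{i=1}^n\|a_i\|_\infty^2\Big)^{1/2}.
$$

*Step 1: the lift.* Let $m(t)=(t^\alpha)_{|\alpha|\le D}$, and let $\Phi(x)$ be the vector of all monomials of degree at most $D$ in $x$. The vector $\Phi(x_i)$ has at most $(p+1)^D$ entries, all in $[-1,1]$.

Given $\psi$, put $t^{(i)}=(\mu_k^Tx_i)_{k\le K}\in T$. Expanding the products gives a matrix $W_\psi$ such that
$$
m(t^{(i)})=W_\psi\Phi(x_i),\qquad\|W_\psi\|_1\le\sum_{|\alpha|\le D}\prod_k\|\mu_k\|_1^{\alpha_k}\le(1+|\psi|_1)^D,\tag{4.11}
$$
where $\|\cdot\|_1$ is the entrywise norm.

Let $T_n\subset T$ be a grid of mesh at most $1/n$, with at most $(Cn)^K$ points. Let $\operatorname{dist}(z)$ be the $\ell_1$-distance from $z$ to the convex hull of $m(T_n)$. This function is convex, and $\operatorname{dist}(m(t))\le\kappa/n$ for all $t\in T$.

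*Step 2: one forecaster.* Fix an admissible $(\sigma,\pi)$ and a radius $\varrho\ge1$. At step $i$, the forecaster holds a matrix $W_i$ with $\|W_i\|_1\le\varrho$ and proceeds as follows.

1. Compute $z_i=W_i\Phi(x_i)$. Find a probability $\nu_i$ on $T_n$ with $\|z_i-\int m\,d\nu_i\|_1=\operatorname{dist}(z_i)$, and a subgradient $h_i$ of $\operatorname{dist}$ at $z_i$. Note that $\|h_i\|_\infty\le1$.
2. Predict the function $u_i$ that Proposition 4.1 associates with $\nu_i$.
3. Read $Y_i$. Let $g_i$ be the corresponding polynomial $g_{Y_i}$, identified with its vector of coefficients, and put $G_i=g_i-\Lambda(Y_i)h_i$.
4. Update $W_i$ by the rule of Lemma 4.5, scaled by $\varrho$, with $a_i=G_i\Phi(x_i)^T$.

The use of a subgradient of the distance to enforce a constraint is borrowed from [10].

By (a) and (b), $\langle g_i,z_i\rangle\le\Lambda(Y_i)\operatorname{dist}(z_i)$. By convexity, $\langle h_i,m(t)-z_i\rangle\le\operatorname{dist}(m(t))-\operatorname{dist}(z_i)$. Combining these inequalities gives, for every $t\in T$,
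$$
g_i(t)\le\langle G_i,m(t)-z_i\rangle+\kappa\Lambda(Y_i)/n.
$$
Suppose that $\psi$ has variances and proportions $(\sigma,\pi)$, and that $(1+|\psi|_1)^D\le\varrho$. Since $\|a_i\|_\infty\le2\Lambda(Y_i)$, it follows from (4.11) and Lemma 4.5 that
$$
\sum_ig_i(t^{(i)})\le\kappa\varrho\Big(\ln(2p+1)\sum_i\Lambda(Y_i)^2\Big)^{1/2}.
$$
The measure $\nu_i$ is independent of $Y_i$. We apply (c) conditionally on the past, sum over $i$, and use Jensen's inequality. With a large enough constant in the definition of $\Gamma$, which we may assume finite, we obtain
$$
\frac1n\sum_i\mathbb E\,\mathrm{KL}\big(s_0(\cdot|x_i),u_i\big)\le(1+\gamma)\mathrm{KL}_n(s_0,s_\psi)+\kappa\Gamma\varrho\sqrt{\frac{\ln(2p+1)}n}.\tag{4.12}
$$
Whatever the value of $\varrho$, property (a) gives $f_t/u_i\le2B^2$. So the left-hand side of (4.12) is always at most
$$
\mathrm{KL}_n(s_0,s_\psi)+\kappa\Gamma.\tag{4.13}
$$

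*Step 3: aggregation.* Let $\mathcal E$ be the family of forecasters with admissible $(\sigma,\pi)$ such that:

- each $\sigma_k$ lies on a grid of $[a_\sigma,A_\sigma]$ of mesh at most $1/n$, with at most $Cn$ points;
- $\pi_k=a_\pi+(1-Ka_\pi)n_k/(n+K)$, for nonnegative integers $n_k$ with sum $n+K$;
- $\varrho\in\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}$.

Then $|\mathcal E|\le\kappa n^{2K+1}$. Let $\tilde u_i$ be the average of the predictions $u_{e,i}$, $e\in\mathcal E$, with weights proportional to $\prod_{j<i}u_{e,j}(Y_j)$. The estimator is $\widehat s_i=\tilde u_i/\int\tilde u_i$. As $\int\tilde u_i\le1$, telescoping gives
$$
\prod_i\widehat s_i(Y_i)\ge\prod_i\tilde u_i(Y_i)=\frac1{|\mathcal E|}\sum_{e\in\mathcal E}\prod_iu_{e,i}(Y_i).
$$
Taking logarithms and expectations shows that the risk of $\widehat s$ exceeds that of any forecaster by at most $n^{-1}\ln|\mathcal E|\le\kappa/\sqrt n$.

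Let $\psi$ be any parameter of the model. There is a grid pair $(\sigma',\pi')$ with $|\sigma_k'-\sigma_k|\le1/n$ and $\pi'_k\ge\pi_kn/(n+K)$ for all $k$. Let $\psi'$ have this pair and the same $\mu_k$ as $\psi$. At the design points, $\ln(s_\psi/s_{\psi'})\le\kappa(1+y^2)/n$, and hence
$$
\mathrm{KL}_n(s_0,s_{\psi'})\le\mathrm{KL}_n(s_0,s_\psi)+\kappa\Gamma/n.
$$
If $(1+|\psi|_1)^D\le n$, apply (4.12) to $\psi'$, with a radius between $(1+|\psi|_1)^D$ and twice this number. Otherwise apply (4.13). In both cases (3.2) follows.

*Step 4: running time.* We have
$$
\operatorname{dist}(z)=\max\big\{\langle h,z\rangle-h_0:\ \|h\|_\infty\le1,\ \langle h,m(t)\rangle\le h_0\text{ for all }t\in T_n\big\}.
$$
This linear program has a bounded number of variables, so it is solved in $\kappa|T_n|$ operations [19]. An optimal $h$ is a subgradient. Discarding, one at a time, the points whose removal does not change the value leaves a bounded number of points. The dual program on these points gives $\nu_i$.

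One step of one forecaster therefore costs at most $\kappa(n^{2K}+p^D)$ operations. The total is at most $\kappa n^{4K+2}p^D\le\kappa(np)^D$.

Finally, (a) gives $\tilde u_i(y)\le\kappa\exp(-y^2/(4A_\sigma^2))$ and $\int\tilde u_i\ge c$. Rejection sampling thus draws exactly from $\widehat s_i$, with at most $\kappa$ evaluations of $\tilde u_i$ on average. $\square$

#### 4.2.3. Proof of Proposition 4.2

Take $n=\lceil(\ln N)^2\rceil$ pairs $(\omega_i,\eta_i)$, and draw $Y_i$ from $f_{\eta_i}$. Let $x_i$ consist of $x(\omega_i)$ followed by the $i$-th unit vector of $\mathbb R^n$. These last coordinates serve only for the final assertion of Theorem 3.2, and $\psi_I$ gives them coefficient zero. Then $p\le(N+1)^{d_0}+n$, so that $\ln(2p+1)/n\to0$.

Given the design, the responses are independent. Their density is $f_\circ$ in the null case and $s_I(\cdot|\omega_i)$ in the planted case. Both are dominated. Moreover $f_\circ$ belongs to $S$, with bounded norm, because $x(\omega)$ contains the constant $\chi_\emptyset=1$.

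Run the estimator and choose $i$ uniformly. Draw $Y'$ and $Y''$ independently from $\widehat s_i$, and answer "planted" with probability $(1+\xi(Y')\xi(Y''))/2$. With $\theta_i=\int\xi\,\widehat s_i$, this answer has probability
$$
\frac12+\frac1{2n}\sum_i\mathbb E\,\theta_i^2.
$$

In the null case, $\int\xi f_\circ=0$ and $|\xi|\le1$, so Pinsker's inequality gives $\theta_i^2\le2\,\mathrm{KL}(f_\circ,\widehat s_i)$. By (3.3), the probability is $1/2+o(1)$.

In the planted case, (4.1) and $\ln z\le z-1$ give
$$
\mathrm{KL}\big(s_I(\cdot|\omega_i),f_\circ\big)-\mathrm{KL}\big(s_I(\cdot|\omega_i),\widehat s_i\big)\le\int\frac{s_I(\cdot|\omega_i)}{f_\circ}\,\widehat s_i-1=\frac12\chi_I(\omega_i)\theta_i.
$$
Apply (3.3) with $\psi_I$, conditionally on the design, and then average over the design. By (4.2), $n^{-1}\sum_i\mathbb E|\theta_i|\ge2G-o(1)$. The probability is therefore at least $1/2+2G^2-o(1)$.

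The test has an advantage bounded away from zero, and it runs in time $N^{d_0D'+o(1)}$. Hypothesis (P) forces $d_0D'\ge c_0k$. $\square$

#### 4.2.4. Proof of Theorem 3.2

By changing the unit of $Y$, we may assume $a_\sigma=1$. Put $\varphi=\varphi_1$ and $\tau=\min(1,A_\mu)$. In this proof, constants may also depend on $c_0$.

*Step 1: the term $K$.* Since $D'\ge1$, we may assume $K\ge4$. Put $K'=\lfloor K/4\rfloor$. For a complex number $\zeta$ of modulus one, let
$$
\Pi_\zeta(y)=\sum_{j=1}^{K'}\varphi\Big(y-\frac\tau2\operatorname{Re}\big(\zeta e^{2\pi\mathrm ij/K'}\big)\Big).
$$
This function depends only on $\zeta^{K'}$. Write $\Pi_\pm$ for it when $\zeta^{K'}=\pm1$. The two functions differ, because $\Pi_+$ has a component with mean $\tau/2$ while all the means in $\Pi_-$ are smaller. Put
$$
f_\pm=\frac{4\Pi_\pm+(K-4K')\varphi}K.
$$
Then $f_\circ$ is a mixture of $K$ Gaussians with equal proportions, as Proposition 4.2 requires.

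Let $k=K'h$, where $h$ is a large integer. Put $\vartheta=\pi/(2K')$ and
$$
\zeta_I(\omega)=\prod_{j\in I}e^{\mathrm i\vartheta(1-\omega_j)}=e^{\mathrm ik\vartheta}\prod_{j\in I}(\cos\vartheta-\mathrm i\,\omega_j\sin\vartheta).
$$
Since $\zeta_I^{K'}=\chi_I$, the planted density is
$$
s_I(\cdot|\omega)=\frac{3\,\Pi_{\zeta_I(\omega)}+\Pi_{e^{\mathrm i\pi/K'}\zeta_I(\omega)}+(K-4K')\varphi}K.
$$
It is a mixture of $K$ Gaussians with equal proportions. Each mean is zero or of the form $\frac\tau2\operatorname{Re}(z\zeta_I(\omega))$, for a fixed $z$ of modulus one.

Although $\chi_I$ has degree $K'h$, its root $\zeta_I$ is very close to a polynomial of degree $d_0=9h$. Indeed, the moduli of the coefficients of degree $j$ in $\zeta_I$ sum to at most
$$
\binom kj\vartheta^j\le\frac{(\pi h/2)^j}{j!}.
$$
For $j>9h$, this is at most $(e\pi h/(2j))^j\le2^{-j}$. Truncating $\zeta_I$ at degree $9h$ therefore changes it by at most $2^{-9h}$, uniformly in $\omega$.

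Let $\psi_I$ be obtained by substituting this truncation in the means. The new means are linear in $x(\omega)$ and bounded by $\tau$, and $|\psi_I|_1\le Ke^{\pi h/2}$. By joint convexity of the divergence,
$$
\mathrm{KL}\big(s_I(\cdot|\omega),s_{\psi_I}(\cdot|x(\omega))\big)\le2^{-18h}.
$$
On the other hand, $\mathbb E_\omega\mathrm{KL}(s_I(\cdot|\omega),f_\circ)$ is positive and does not depend on $h$, $N$ or $I$. So (4.2) holds for $h$ large enough, whatever the value of $\gamma$. Proposition 4.2 gives $D'\ge c_0K'/9$, and hence
$$
D'\ge cK.\tag{4.14}
$$
The design of Section 4.2.3 contains an identity matrix, so it can realize any values of the means at the $n$ design points. Both the null and the planted densities used here thus belong to $S$. This proves the last assertion of the theorem.

*Step 2: the term $\ell/\ln\ell$.* Take $f_\pm(y)=\varphi(y)(1\pm\sin y)$, so that $f_\circ=\varphi$ and $\xi=\sin$. Take $d_0=1$. Let $k\ge K$ be large, with $k\equiv1\pmod4$, and put
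$$
t(\omega)=\frac\tau k\sum_{j\in I}\omega_j,\qquad b_k=\frac12e^{-1/2}\sin^k(\tau/k).
$$
Assume that
$$
\max(\gamma,a_\pi)\le b_k^2/6.\tag{4.15}
$$
Let $\psi_I$ have one component with mean $t(\omega)$ and proportion $\pi_1=b_k/6$. The other components have mean zero and share the remaining mass equally. Since $a_\pi\le\pi_1\le1/k\le1/K$, these proportions are admissible. Also $|\psi_I|_1=\tau$.

Let $L=\varphi(Y-t(\omega))/\varphi(Y)$, where $\omega$ is uniform and $Y\sim s_I(\cdot|\omega)$. We have
$$
\int\sin(y)\varphi(y-t)\,dy=e^{-1/2}\sin t,\qquad\mathbb E\big[\chi_I(\omega)e^{\mathrm it(\omega)}\big]=\big(\mathrm i\sin(\tau/k)\big)^k.
$$
It follows that $\mathbb E(L-1)=b_k$. Since $s_I\le\frac32\varphi$ and $|t(\omega)|\le1$, we also have $\mathbb E(L-1)^2\le\frac32(e-1)<3$. Using $\ln(1+z)\ge z-z^2$ for $z\ge-1/2$, we get
$$
\mathbb E\ln\big(1+\pi_1(L-1)\big)\ge\pi_1b_k-3\pi_1^2=\frac{b_k^2}{12}.
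$$
The left-hand side equals $\mathbb E_\omega\mathrm{KL}(s_I,\varphi)-\mathbb E_\omega\mathrm{KL}(s_I,s_{\psi_I})$. Moreover $\mathrm{KL}(s_I,\varphi)\le\int(s_I-\varphi)^2/\varphi\le1/4$. By (4.15), inequality (4.2) therefore holds with $G=b_k^2/24$, and Proposition 4.2 gives $D'\ge c_0k$.

*Step 3: conclusion.* Let $k\equiv1\pmod4$ be large and satisfy (4.15). Then $D'\ge ck$, by Step 2 if $k\ge K$ and by (4.14) otherwise.

If $\gamma=a_\pi=0$, every $k$ satisfies (4.15), which is a contradiction. Otherwise, note that $\ln(6/b_k^2)\le Ck\ln k$. So when $\ell$ is large, some such $k$ is at least $c\,\ell/\ln\ell$, and $D'\ge c\,\ell/\ln\ell$. For bounded $\ell$, the same bound follows from $D'\ge1$. Together with (4.14), this proves the theorem. $\square$

## 5. Proofs of the lemmas

### 5.1. Proof of Lemma 4.3

(i) Let $\sigma$ be the common standard deviation, and let $Z,Z'$ be independent standard Gaussian variables. Put $h(y)=\mathbb E\,q(y+\mathrm i\sigma Z')^2$. This is a real polynomial of degree $2K$, and the moduli of its coefficients sum to at most
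$$
\mathbb E(1+A_\mu+A_\sigma|Z'|)^{2K}\le(CK)^K.
$$
Since $\mathbb E(Z+\mathrm iZ')^j=0$ for $j\ge1$, we have $\mathbb E\,h(z+\sigma Z)=q(z)^2$. As $q$ vanishes at every $t_k^0$,
$$
\sum_k\pi_kq(t_k)^2=\int h\,(f_t-f_{t^0})\le(CK)^K\sqrt{Q(t)}.
$$
The first inequality follows from $q(t_k)^2\le(2A_\mu)^{2K}$. The second follows from
$$
a_\pi\sum_k\pi_kq(t_k)^4\le\Big(\sum_k\pi_kq(t_k)^2\Big)^2.
$$

(ii) Regard the differences $M_j(t)-M_j(t^0)$ as polynomials in $(t,t^0,\sigma,\pi)$. As in [3], Hilbert's basis theorem provides $J$ such that the first $J$ of them generate the same ideal as all of them. Thus $Q(t)=0$ implies that $f_t$ and $f_{t^0}$ have the same moments. Their Laplace transforms are finite everywhere, so $f_t=f_{t^0}$.

Finite Gaussian mixtures are identifiable [25], and all the $\pi_k$ are positive. Hence each $t_k$ is one of the $t_j^0$, that is, $\sum_kq(t_k)^2=0$.

We now use the Łojasiewicz inequality ([5], Cor. 2.6.7). It states that if two polynomials $F_1,F_2$ on a compact semialgebraic set are such that $F_2$ vanishes wherever $F_1$ does, then $|F_2|^j\le\kappa|F_1|$ on this set, for some integer $j\ge1$ and some $\kappa$. Apply it to $F_1=Q$ and $F_2=\sum_kq(t_k)^2$, on the set of all admissible $(t,t^0,\sigma,\pi)$, and take $r=2j$. $\square$

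### 5.2. Proof of Lemma 4.4

Put $e_k(z,y)=\exp((zy-z^2/2)/\sigma_k^2)$, so that $L_t(y)=\sum_kw_k(y)e_k(t_k,y)$. Consider the $d$ nodes formed by each $t_j^0$, repeated $r$ times, and by $0$, repeated $d-rK$ times. Let $p_k(\cdot,y)$ be the Hermite interpolant of $e_k(\cdot,y)$ at these nodes, and define
$$
P_t(y)=\sum_kw_k(y)\,p_k(t_k,y).
$$
Divided differences are bounded by derivatives on $[-A_\mu,A_\mu]$. Newton's formula therefore gives the claims about the coefficients.

The function
$$
z\mapsto\int y^je_k(z,y)\varphi_{\sigma_k}(y)\,dy=\mathbb E(z+\sigma_kZ)^j
$$
is a polynomial of degree $j$, so it equals its own interpolant when $j<d$. Interpolation in $z$ commutes with the integral, and $w_kf=\pi_k\varphi_{\sigma_k}$. This proves (4.3).

For $|z|\le A_\mu$, the interpolation error satisfies
$$
|e_k(z,y)-p_k(z,y)|\le q(z)^r(1+A_\mu)^d\sup_{|z'|\le A_\mu}\frac{|\partial_z^de_k(z',y)|}{d!}.
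$$
By Cauchy's estimate on a circle of radius $\sqrt d$, the supremum is at most
$$
d^{-d/2}\exp\frac{(A_\mu+\sqrt d)|y|+(A_\mu+\sqrt d)^2/2}{a_\sigma^2}.
$$
This gives (4.4). Finally, $\int e^{a|y|}f(y)\,dy\le2e^{a^2A_\sigma^2/2}$ for all $a\ge0$. Applying this with $a\le C\sqrt d$ gives (4.5). $\square$

### 5.3. Proof of Lemma 4.5

We follow [11]. Let $\mathcal V$ be the set of the $2P$ signed unit vectors, and put
$$
F_i(\eta)=\frac1\eta\ln\Big(\frac1{2P}\sum_{v\in\mathcal V}\exp\Big(\eta\sum_{j\le i}\langle a_j,v\rangle\Big)\Big).
$$
This function is nondecreasing in $\eta>0$, and $F_0=0$.

Start from $\Delta_0=1$. At step $i$, put $\eta_i=\ln(2P)/\Delta_{i-1}$, and let $W_i$ be the mean of $v$ under weights proportional to $\exp(\eta_i\sum_{j<i}\langle a_j,v\rangle)$. Then put
$$
\delta_i=F_i(\eta_i)-F_{i-1}(\eta_i)-\langle a_i,W_i\rangle,\qquad\Delta_i=\Delta_{i-1}+\delta_i.
$$
Jensen's inequality and Hoeffding's lemma give $0\le\delta_i\le\min(2\|a_i\|_\infty,\ \eta_i\|a_i\|_\infty^2/2)$. Hence
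$$
\Delta_i^2-\Delta_{i-1}^2\le\big(4+\ln(2P)\big)\|a_i\|_\infty^2.
$$
Since $\eta_i$ is nonincreasing,
$$
\sum_i\big(\langle a_i,W_i\rangle+\delta_i\big)\ge F_n(\eta_n)\ge\max_{v\in\mathcal V}\sum_i\langle a_i,v\rangle-\Delta_{n-1}.
$$
The supremum in the lemma is therefore at most $2\Delta_n$, and the result follows. $\square$
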